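\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vm}{\mathbf{m}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vt}{\boldsymbol{\theta}}
\newcommand{\vxi}{\boldsymbol{\xi}}
\newcommand{\relu}{\textsc{1-ReLU}$(\ell^p)$}
\newcommand{\cs}{\textsc{Cosine Sum}}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\problemdef}[3]{\begin{center}\begin{minipage}{0.95\linewidth}
#1\\[2pt]\begin{tabular}{p{0.13\linewidth}p{0.8\linewidth}}
\textbf{Input:}&#2\\ \textbf{Question:}&#3\end{tabular}\end{minipage}\end{center}}

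\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{The Computational Complexity of Training a Single ReLU:\\ Two Non-Zero Entries and Exact Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fitting one rectified linear unit (ReLU) to $n$ data points in dimension $d$ under the $\ell^p$-loss is known to be W[1]-hard for the parameter $d$, even with binary labels and four non-zero entries per point. We sharpen this result in two directions. First, two non-zero entries suffice, for every rational $p\ge0$. This answers a question of Froese, Hertrich, and Niedermeier. With one non-zero entry, the problem becomes tractable for $p\le1$ and $p=2$. Second, in any fixed dimension $d\ge2$, a running time of $n^{d-\varepsilon}$ for some $p\ge1$, or of $n^{d+1-\varepsilon}$ for some $0<p<1$, would give an exponential speedup over exhaustive search for \textsc{Max-SAT} with clauses of arbitrary width. We give matching algorithms for even $p\ge 2$ and, up to an exponentially small additive error, for $0<p<1$. Unless such a speedup exists, the optimal exponent is therefore $d$ for the squared loss and $d+1$ for $0<p<1$.
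\end{abstract}

\section{Introduction}

Low dimension and sparsity are two properties of data that one hopes to exploit when training a neural network. How much do they help in the worst case? We study this question for the smallest ReLU network, a single neuron. With $[t]_+:=\max\{0,t\}$, the problem is the following.

\problemdef{\relu}
{Data points $(\vx_1,y_1),\dots,(\vx_n,y_n)\in\Q^d\times\Q$ and a target error $\gamma\in\Q$.}
{Are there $\vw\in\R^d$ and $b\in\R$ with $\sum_{i=1}^n\bigl|[\ip{\vw}{\vx_i}+b]_+-y_i\bigr|^p\le\gamma$?}

Here $p\ge0$ is a fixed rational number, and $|0|^0:=0$. Data points may be repeated. We write the input numbers over a common denominator and let $L$ be the largest bit length of the resulting integers. All labels in our reductions are nonnegative, so allowing an output coefficient of $-1$ would not affect the hardness results.

\citet[Theorem~1 and Corollary~2]{FHN22} proved that \relu{} is W[1]-hard with respect to $d$ for all $p\in[0,\infty[$, even for binary labels and at most four non-zero entries per point. They also excluded running times of the form $\rho(d)\,n^{o(d)}$ under the Exponential Time Hypothesis (ETH). Their theorem leaves two matters open. One is the sparsity at which hardness begins: they asked whether three non-zero entries make the problem fixed-parameter tractable. The other is the exponent of $n$. An asymptotic bound of $n^{\Omega(d)}$ says nothing about any particular dimension, and it cannot tell convex from concave losses. Moreover, the ETH has recently been reported to be false \citep{OAI26}, so running time lower bounds need a different foundation.

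\paragraph{Related Work.}
For the squared loss, NP-hardness is due to \citet{DWX20} and \citet{GKMR21}. The algorithm of \citet{ABMM18} solves one convex program for each of the $O(n^d)$ activation patterns. For concave losses, \citet{FHN22} obtained a running time of $n^{O(d)}$. \citet{FH23} proved hardness results for networks with several neurons.

Closest to our work is the recent paper of \citet{Myr27} on the squared loss. It proves W[P]-completeness with respect to $\gamma$ for three non-zero entries, and notes that the question for the parameter $d$ remains open. It also rules out an exponent of $cd+o(d)$ for $c<1$ under a version of the affine degeneracy conjecture, and for $c<1/2$ under a hypothesis of $k$-SUM type. \citet{MOP26} use similar hypotheses for linear classification. The affine degeneracy conjecture itself postulates an exponent of $d$ for a geometric problem, whereas we start from Boolean satisfiability. We know of no implication between these hypotheses and ours.

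Several of our tools come from earlier work. The encoding of cliques by Sidon sets, with one coordinate per color, follows the reduction of \citet{FGHS26} for network verification. Single neurons with many local minima go back to \citet{AHW95}. In his refinement of their construction, \citet{Myr27} controls the bias by one data point at the origin, as we do in Lemma~\ref{lem:tight}. Reductions from satisfiability to sparse trigonometric polynomials go back to \citet{Pla84}. Ours uses the approximating polynomials of \citet{KLS96} and the robust polynomials of \citet{She13}. The density in Lemma~\ref{lem:concave} is a classical equilibrium measure \citep{PS31}. We prove what we need from these sources.

\paragraph{Our Contributions.}
First, we show that \relu{} is W[1]-hard for binary labels and only \emph{two} non-zero entries per point (Theorem~\ref{thm:sparse}). The question of \citet{FHN22} thus has a negative answer unless $\mathrm{FPT}=\mathrm{W[1]}$. The number two is best possible for $p\le 1$ and $p=2$ (Proposition~\ref{prop:one}).

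Second, we prove lower bounds for each fixed dimension, assuming that satisfiability of CNF formulas of arbitrary width essentially requires exhaustive search. The exponent of $n$ is at least $d$ for $p\ge1$ and at least $d+1$ for $0<p<1$ (Theorem~\ref{thm:tight}). The second bound holds even for linear regression. Theorem~\ref{thm:alg} gives matching algorithms for even $p\ge 2$ and for $0<p<1$. So an outlier-robust loss costs a full factor of $n$ more than the squared loss. Table~\ref{tab} lists the results.

Both hardness proofs go through the minimization of a sum of cosines. The main step is to build data whose loss imitates a cosine with $N$ periods. For Theorem~\ref{thm:tight}, this has to be done with little more than $N$ unweighted points.

\begin{table}[t]
\centering
\caption{Results for a single ReLU. The last two columns refer to fixed $d\ge2$ and omit factors polynomial in $L+\log n$. The lower bounds assume Weak SETH. The algorithm for $0<p<1$ has additive error $2^{-L}$.}\label{tab}
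\medskip
\begin{tabular}{llll}
\toprule
 & W[1]-hard (Thm.~\ref{thm:sparse}) & Lower bound (Thm.~\ref{thm:tight}) & Algorithm (Thm.~\ref{thm:alg})\\
\midrule
$p=0$ & two non-zero entries & -- & --\\
$0<p<1$ & two non-zero entries & no $n^{d+1-\varepsilon}$ & $n^{d+1}$\\
$p=2,4,\dots$ & two non-zero entries & no $n^{d-\varepsilon}$ & $n^{d}$\\
other $p\ge1$ & two non-zero entries & no $n^{d-\varepsilon}$ & --\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Parameterized Complexity.}
We use the terminology of \citet{Cyg15}. In \textsc{Multicolored Clique}, the vertex set of a graph is partitioned into $k$ independent color classes, and we ask for a clique that meets every class. This problem is NP-hard and W[1]-hard with respect to $k$.

\paragraph{Weak SETH.}
Following \citet{KPSXZ26}, \emph{Weak SETH} is the hypothesis that there is no $\varepsilon>0$ for which satisfiability of CNF formulas $F$ with $v$ variables and clauses of arbitrary width can be decided in time $(2-\varepsilon)^v|F|^{O(1)}$. As they point out, the reported refutation of the ETH does not by itself refute this hypothesis. We only need the weaker assumption that no such algorithm exists for \textsc{Max-SAT}. Neither the ETH nor its refutation is used in our proofs.

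\paragraph{Notation.}
We write $[n]:=\{1,\dots,n\}$ and $\bar p:=\min\{p,1\}$. The unit vectors are $\ve_i$, and $\mathbf 1$ is the all-ones vector. Constants, including those in $O(\cdot)$, may depend on $p$.

\section{Hardness of Training a Single ReLU with Two Non-Zero Entries}

This section proves our first main result.

\begin{theorem}\label{thm:sparse}
For every rational $p\ge0$, \relu{} is NP-hard and W[1]-hard with respect to $d$, even if all labels are in $\{0,1\}$ and every data point has at most two non-zero entries. More precisely, \textsc{Multicolored Clique} with $k\ge3$ colors reduces in polynomial time to such instances with $d=k$.
\end{theorem}

In particular, a running time of $\rho(d)\,n^{o(d)}L^{O(1)}$ on these instances would give a running time of $\rho(k)\,|V|^{o(k)}$ for \textsc{Multicolored Clique}.

\citet{FHN22} select a vertex by cutting a point off a circle. This takes two coordinates per color, and hence four for a pair of vertices. We use one coordinate per color and let the loss oscillate along it. The oscillations are described by the following promise problem.

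\problemdef{\cs}
{Integers $D,N\ge2$ and a function $\Phi(\vt)=c_0+\sum_{j=1}^r c_j\cos\bigl(2\pi(\ip{\vm_j}{\vt}+\varphi_j)\bigr)$ with $c_j\in\Z$, $\varphi_j\in\{0,\frac14\}$, and \emph{frequencies} $\vm_j\in\{0,\dots,N-1\}^D$.}
{Is the minimum of $\Phi$ on the grid $\frac1N\Z^D$ at most $0$ (yes) or at least $1$ (no)?}

The \emph{weight} of an instance is $W:=D+r+\lceil\log_2N\rceil+\sum_{j=0}^r|c_j|$. In reductions to \cs{} we may use efficiently computable real coefficients. Indeed, the answer is preserved if we multiply $\Phi$ by $3(r+1)$, replace each coefficient by an integer at distance at most $1$, and subtract $r+1$.

We first remove the restriction to the grid. Variant (b) of the next lemma is needed only in Section~\ref{sec:tight}.

\begin{lemma}\label{lem:cont}
From an instance of \cs{}, one can compute in time $W^{O(1)}$ a function $\Psi$ of the same form, with non-zero frequencies in $\{0,\dots,2N\}^D$ and weight $W^{O(1)}$, such that $\min_{\R^D}\Psi\le0$ for a yes-instance and $\min_{\R^D}\Psi\ge1$ for a no-instance. One can also ensure either of the following.
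\begin{itemize}
\item[(a)] Every frequency of $\Psi$ is a frequency of $\Phi$ or equals some $N\ve_i$.
\item[(b)] The last entry of every frequency of $\Psi$ lies in $[N,2N]$.
\end{itemize}
\end{lemma}

\begin{proof}
Absorb the terms of frequency zero into $c_0$. For (a), let $\vq_i:=N\ve_i$ for $i\in[D]$. For (b), let
\begin{equation}\label{eq:q}
\vq_i:=N(\ve_i+\ve_D)\quad(i<D),\qquad \vq_D:=N\ve_D,
\end{equation}
and add $N\ve_D$ to every $\vm_j$, which does not change $\Phi$ on the grid. Put
\[
\Psi(\vt):=2\Phi(\vt)+80W^4\sum_{i=1}^D\bigl(1-\cos(2\pi\ip{\vq_i}{\vt})\bigr).
\]
On the grid we have $\Psi=2\Phi$, which settles yes-instances.

Given $\vt\in\R^D$, let $\mu$ be the largest distance of any $\ip{\vq_i}{\vt}$ from $\Z$. In both variants, some grid point differs from $\vt$ by at most $2\mu/N$ in every coordinate. The values of $\Phi$ at the two points differ by at most $8\pi W^2\mu$. Since $1-\cos(2\pi\mu)\ge8\mu^2$, a no-instance satisfies
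\[
\Psi(\vt)\ge2-16\pi W^2\mu+640W^4\mu^2\ge2-\pi^2/10>1.\qedhere
\]
\end{proof}

For $0<a\le1$ and $y\in\{0,a\}$, call $\lambda_{a,y}(t):=\bigl|[a-t]_+-y\bigr|^p$ a \emph{ramp}. The two kinds are
\[
\lambda_{a,0}(t)=[a-t]_+^p\qquad\text{and}\qquad\lambda_{a,a}(t)=|\min\{t,a\}|^p.
\]
They will correspond to the labels $0$ and $1$. The next lemma shows that, up to scaling and an additive constant, every smooth function is nearly a sum of ramps.

\begin{lemma}\label{lem:ramp}
For $p>0$, there are rational constants $c>0$ and $C\ge1$ and a closed interval $J\subset\left]0,1\right[$ of length $1/Q$, for an integer $Q$, with the following property. Let $\nu\ge1$, let $f\colon\R\to[-1,1]$ be a $C^2$-function with $|f'|\le\nu$ and $|f''|\le\nu^2$, and let $M$ be a power of two. Then there are a number $\kappa$ and a sum $R$ of between $M$ and $CM$ ramps such that
\begin{align*}
R(t)&\ge\kappa+cM\nu^{-2}f(t)-CM^{-\bar p}&&\text{for all }t\in\R,\\
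R(t)&\le\kappa+cM\nu^{-2}f(t)+CM^{-\bar p}&&\text{for all }t\in J.
\end{align*}
The number $\kappa$ and the ramp parameters are multiples of $1/(2M^2)$. Each can be computed in time polynomial in $\log(M\nu)$, given evaluations of $f$.
\end{lemma}

\begin{proof}
Evenly spaced ramps of the first kind add up to a smooth function. Ramps of the second kind are piecewise linear and concave in the variable $\tau=t^p$. We use them to cancel the smooth function, up to a small multiple of $f$.

\emph{The first kind.} Let $h(t):=\int_0^1[a-t]_+^p\,da=(1-t)^{p+1}/(p+1)$ for $t\in[0,1]$. Then
\begin{equation}\label{eq:mid}
\sum_{i=1}^M\lambda_{(i-1/2)/M,\,0}(t)=Mh(t)+O(M^{-\bar p})\qquad(t\in[0,1]).
\end{equation}
To see this, compare each summand with the mean of $a\mapsto[a-t]_+^p$ over the cell $[(i-1)/M,i/M]$. Cells to the left of $t$ contribute no error. The at most three cells at distance less than $1/M$ from $t$ contribute $O(M^{-p})$. By Taylor's theorem, a cell to the right at distance in $[j/M,(j+1)/M[$, with $j\ge 1$, contributes $O(|p-1|M^{-p}j^{p-2})$. Summing over $j\le M$ gives~\eqref{eq:mid}.

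\emph{The constants.} The derivative of $-h$ with respect to $\tau=t^p$ is $\sigma(t):=(1-t)^pt^{1-p}/p$. On $]0,1[$, the sign of $\sigma'(t)$ is that of $1-p-t$. Fix a rational $t_0$ with $\max\{0,1-p\}<t_0<1$, so close to $1$ that $h(t_0)+\sigma(t_0)t_0^p\le h(0)$. Then
\begin{equation}\label{eq:left}
h(t)+\sigma(t_0)t^p\ge h(t_0)+\sigma(t_0)t_0^p\qquad(t\in[0,t_0]).
\end{equation}
Indeed, the derivative $pt^{p-1}(\sigma(t_0)-\sigma(t))$ of the left side can change sign on $]0,t_0[$ only from positive to negative, so the minimum is attained at an endpoint.

Let $t_1:=(1+t_0)/2$ and choose $J\subset\left]t_0,t_1\right[$ with rational endpoints and length $1/Q$. Fix a piecewise polynomial $C^2$-function $\chi\colon\R\to[0,1]$ that equals $1$ on $J$ and vanishes outside $[t_0,t_1]$. Define
\[
g:=c\nu^{-2}\chi\cdot(f-1),\qquad \psi(\tau):=(g-h)(\tau^{1/p})\quad\text{for }\tau\in[t_0^p,1].
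\]
The first two derivatives of $g$ are $O(c)$, and $\sigma'$ is negative on the compact interval $[t_0,t_1]$. Hence, for a sufficiently small constant $c$, there is a constant $\mu>0$ with $\psi''\le-\mu$ on $[t_0^p,t_1^p]$. It follows that $\psi$ is concave on its whole domain, and $\psi'$ decreases continuously from $\sigma(t_0)$ to $0$.

\emph{The second kind.} We approximate $M\psi$ by its tangents of integer slope. Let $K:=\lfloor M\sigma(t_0)\rfloor$ and
\[
\beta_k:=\max_{\tau\in[t_0^p,1]}\bigl(M\psi(\tau)-k\tau\bigr)\qquad(k=0,\dots,K).
\]
The sequence $(\beta_k)$ is convex, and $\beta_{k-1}-\beta_k\in[t_0^p,1]$. So the numbers $a_k:=(\beta_{k-1}-\beta_k)^{1/p}$ lie in $[t_0,1]$ and are nonincreasing. For $t\ge0$, this gives
\[
U(t):=\beta_K+\sum_{k=1}^K\lambda_{a_k,a_k}(t)=\min_{0\le k\le K}(kt^p+\beta_k).
\]
We claim that $U\ge M(g-h)$ on $[0,1]$. On $[t_0,1]$, this follows from the definition of $\beta_k$. For $t\le t_0$ we have $g(t)=0$, and \eqref{eq:left} yields
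\[
U(t)=U(t_0)-K(t_0^p-t^p)\ge-Mh(t_0)-M\sigma(t_0)(t_0^p-t^p)\ge-Mh(t).
\]
For an upper bound, let $t\in J$, $\tau:=t^p$, and $k:=\lfloor M\psi'(\tau)\rfloor$. The maximum defining $\beta_k$ is attained at a point $\tau_k\ge\tau$ with $M\psi'(\tau_k)=k$. Thus
\[
U(t)-M\psi(\tau)\le\int_\tau^{\tau_k}(M\psi'-k)\le\tau_k-\tau.
\]
Since $\psi'$ drops by less than $1/M$ on $[\tau,\tau_k]$, we have $\min\{\tau_k,t_1^p\}-\tau\le1/(\mu M)$. As $t_1^p-\tau$ is at least a positive constant, this implies $\tau_k-\tau=O(1/M)$.

\emph{The sum.} Let $R$ consist of the $M$ ramps in \eqref{eq:mid} and the $K$ ramps in $U$. We have shown that $R\ge Mg-\beta_K-O(M^{-\bar p})$ on $[0,1]$, with a matching upper bound on $J$. The lower bound extends to $\R$, because $R(t)\ge R(0)$ for $t<0$, $R(t)=R(1)$ for $t>1$, and $g$ vanishes outside $]0,1[$. Finally, $g\ge c\nu^{-2}(f-1)$ everywhere, with equality on $J$. This proves both inequalities with $\kappa:=-\beta_K-cM\nu^{-2}$.

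The $\beta_k$ are maxima of univariate concave Lipschitz functions and can be approximated by ternary search. Moving $\kappa$ and each $a_k$ by at most $M^{-2}$, with $a_k$ staying in $[t_0,1]$, changes $R-\kappa$ by $O(1/M)$ uniformly in $t$. This gives the claimed rounding.
\end{proof}

We now apply Lemma~\ref{lem:ramp} to every cosine. The next statement tolerates small errors in the predictions, because data points can fix the bias only approximately.

\begin{lemma}\label{lem:sum}
Let $p>0$. From an instance of \cs{}, one can compute $s$ triples $(\vxi_i,a_i,y_i)$ and a number $\gamma_0\le2s-1/(3s)$ as follows. Each $\vxi_i$ is some $\ve_j$ or a frequency of $\Phi$ scaled to have coordinate sum $1$, and $0<a_i\le1$ and $y_i\in\{0,a_i\}$. Let $\eta:=(2s)^{-c_1}$ for a suitable positive integer constant $c_1$, and let $P_i(\vu):=[a_i-\ip{\vxi_i}{\vu}]_+$. Say that $P'\in\R_{\ge0}^s$ is \emph{close to} $P(\vu)$ if $|P_i'-P_i(\vu)|\le\eta(1+P_i')$ for all $i$.
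\begin{itemize}
\item[(i)] For a yes-instance, there is $\vu\in[0,1]^D$ such that $\sum_i|P_i'-y_i|^p\le\gamma_0$ for all $P'$ close to $P(\vu)$.
\item[(ii)] For a no-instance, $\sum_i|P_i'-y_i|^p\ge\gamma_0+1/(3s)$ for all $\vu\in\R^D$ and all $P'$ close to $P(\vu)$.
\item[(iii)] We have $s\le(NW)^{O(1)}$, and $s\le NW^{O(1)}$ if $p\ge1$. The numbers have $W^{O(1)}$ bits over a common denominator, and the running time is $sW^{O(1)}$.
\end{itemize}
\end{lemma}

\begin{proof}
Take $\Psi$ from Lemma~\ref{lem:cont}(a). From now on, $c_j,\vm_j,\varphi_j,r$, and $W$ refer to $\Psi$. Put $\nu_j:=\ip{\vm_j}{\mathbf 1}\le2DN$ and
\[
f_j(t):=\frac{c_j}{W}\cos\bigl(2\pi(Q\nu_jt+\varphi_j)\bigr).
\]
Lemma~\ref{lem:ramp} applies to each $f_j$ with $\nu:=13QDN$. Let $M$ be the least power of two for which $\Gamma:=cM/(\nu^2W)$ satisfies $\Gamma\ge4CWM^{-\bar p}$. Then $M^{1+\bar p}=O(\nu^2W^2)$, so $M=O(\nu W)$ if $p\ge1$. With the resulting $R_j$ and $\kappa_j$, define the triples by writing
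\[
E(\vu):=\sum_{j=1}^rR_j\bigl(\ip{\vm_j/\nu_j}{\vu}\bigr)=\sum_{i=1}^s|P_i(\vu)-y_i|^p.
\]
Here $M\le s\le CMr$. Only $r$ different vectors $\vxi_i$ occur, so the bounds in (iii) hold.

Let $\gamma_1:=\sum_j\kappa_j-\Gamma c_0+\Gamma/4$. By Lemma~\ref{lem:ramp},
\[
E(\vu)\ge\gamma_1+\Gamma\Psi(Q\vu)-\Gamma/2\quad(\vu\in\R^D),\qquad E(\vu)\le\gamma_1+\Gamma\Psi(Q\vu)\quad(\vu\in J^D).
\]
For the second bound, note that $\ip{\vm_j/\nu_j}{\vu}$ is a convex combination of numbers in $J$. The unit cube $QJ^D$ contains a minimizer of the periodic function $\Psi$. So a yes-instance has $E(\vu)\le\gamma_1$ for some $\vu\in[0,1]^D$. A no-instance has $E\ge\gamma_1+\Gamma/2\ge\gamma_1+1/s$ everywhere. Since $E\le s$ on $[0,1]^D$, we may replace $\gamma_1$ by $\min\{\gamma_1,s\}$. Set $\gamma_0:=\gamma_1+1/(3s)$.

In (i), closeness implies $P_i'\le3$. In (ii), we may assume that the sum is at most $2s$, so that $P_i'\le1+(2s)^{1/p}$. In both cases all numbers involved are bounded by $(2s)^{O(1)}$, and $|P_i'-P_i(\vu)|\le\eta(2s)^{O(1)}$. Replacing $P_i(\vu)$ by $P_i'$ thus changes the $i$-th summand by at most $\eta^{\bar p}(2s)^{O(1)}$. For large enough $c_1$, this is at most $1/(3s^2)$, which proves (i) and (ii).
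\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
Let $G=(V,E)$ have the vertices $1,\dots,|V|$ and the color classes $V_1,\dots,V_k$.

\emph{The case $p>0$.} Put $\zeta_v:=v+(2|V|+1)v^2$. These numbers form a Sidon set: the sum $\zeta_u+\zeta_v$ determines $u+v$ and $u^2+v^2$, and hence $\{u,v\}$. Let $N:=2\max_v\zeta_v+1$ and $D:=k$. For $\vz\in(\Z/N\Z)^k$, count the violated conditions among
\[
z_i\in\{\zeta_v\mid v\in V_i\}\quad(i\in[k]),\qquad z_i+z_j\in\{\zeta_u+\zeta_v\mid\{u,v\}\in E\}\quad(i<j).
\]
The count is $0$ for some $\vz$ if and only if $G$ has a multicolored clique. Expand the indicator of each violation in its discrete Fourier series, with $\vt=\vz/N$. This gives an equivalent instance of \cs{} with $N,W\le|V|^{O(1)}$, whose frequencies are multiples of the vectors $\ve_i$ and $\ve_i+\ve_j$.

Apply Lemma~\ref{lem:sum}. Let $S:=6s^2$ and $\gamma:=S\gamma_0+s\le13s^3$. The data set consists of
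\begin{itemize}
\item $\lceil13s^3(2/\eta)^p\rceil$ copies of $(\mathbf 0,1)$, and
\item $\lceil Sa_i^p\rceil$ copies of $(-\vxi_i/a_i,\;y_i/a_i)$ for each $i\in[s]$.
\end{itemize}
It has polynomial size, binary labels, and at most two non-zero entries per point. If $b>0$ and $\vu=\vw/b$, then one copy of the $i$-th point has loss $a_i^{-p}\,|bP_i(\vu)-y_i|^p$.

For a yes-instance, take $b=1$ and $\vw=\vu$ from (i). Every copy then has loss at most $1$, so rounding up the multiplicities costs at most $s$. The total loss is at most $S\gamma_0+s=\gamma$.

For a no-instance, suppose that $(\vw,b)$ has loss at most $\gamma$. The copies of the origin force $|b-1|\le\eta/2$, so $bP(\vu)$ is close to $P(\vu)$. By (ii), the loss is at least $S\gamma_0+2s>\gamma$, a contradiction.

\emph{The case $p=0$.} Let $\pi_v$ be the $v$-th prime and $\gamma:=|E|-\binom k2$. Take $|E|+1$ copies of $(\mathbf 0,1)$ and of each $(-\ve_i,0)$. These force $b=1$ and $w_i\ge1$. For each edge $\{u,v\}$ with $u\in V_i$, $v\in V_j$, and $i<j$, add the point $(\pi_v\ve_i-\pi_u\ve_j,1)$. It is fitted if and only if $w_i/w_j=\pi_u/\pi_v$.

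A multicolored clique $v_1,\dots,v_k$ gives loss $\gamma$ via $w_i:=\pi_{v_i}$. Conversely, at most one edge is fitted for each pair of colors, so a loss of at most $\gamma$ requires exactly one for every pair. Let $\{u,v\}$ and $\{u',v'\}$ be fitted, where $u,u'\in V_i$, $v\in V_j$, $v'\in V_l$, and $j\ne l$. Then $w_j/w_l=\pi_v\pi_{u'}/(\pi_u\pi_{v'})$ must be a quotient of two primes, which forces $u=u'$. Hence the fitted edges form a multicolored clique.
\end{proof}

For $p>0$, the hard instances lie on only $\binom{d+1}2$ rays, spanned by the vectors $-\ve_i$ and $-\ve_i-\ve_j$.

\section{Running Time Lower Bounds in Every Fixed Dimension}\label{sec:tight}

We now fix the dimension and bound the exponent of $n$ from below.

\begin{theorem}\label{thm:tight}
Fix a rational $p>0$ and a dimension $d$. Let $D:=d$ if $p\ge1$ and $D:=d+1$ if $p<1$, and assume $D\ge2$. Suppose that \relu{} in dimension $d$ can be solved in time $n^{D-\varepsilon}L^{O(1)}$ for some $\varepsilon>0$. Then, for some $\varepsilon'>0$, \textsc{Max-SAT} on arbitrary CNF formulas $F$ with $v$ variables can be solved in time $(2-\varepsilon')^v|F|^{O(1)}$, and Weak SETH fails. This holds even if the algorithm only distinguishes an optimal loss of at most $\gamma$ from one of at least $\gamma+1/(3n)$.
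\end{theorem}

The proof first encodes the $2^v$ assignments in a grid with about $2^{v/D}$ values per coordinate. It then realizes the resulting cosine sum with about that many data points. We use the version of \textsc{Max-SAT} that asks whether some assignment violates at most $k$ of the $m$ clauses, where $k\le m$.

\begin{lemma}\label{lem:sat}
For all $D\ge2$ and $\eta>0$, there is $\delta>0$ such that every instance of \textsc{Max-SAT} with $v$ variables and $m\le2^{\delta v}$ clauses can be transformed in time $O(2^{\eta v})$ into an equivalent instance of \cs{} with this $D$, with $N=O(2^{v/D+\eta v})$, and with $W=O(2^{\eta v})$.
\end{lemma}

\begin{proof}
Fix $D$ and $\eta$. Call a quantity \emph{small} if it is at most $c(\delta)v$ for all large $v$, where $c(\delta)\to0$ as $\delta\to0$. If $g$ is small and $C$ is a constant, then $\log\binom{Cv+g}{g}$ is small. We regard assignments as vectors $\vx\in\{-1,1\}^v$ and assume that no clause contains a variable twice.

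\emph{Step 1: a polynomial of small degree.} Let $h:=\lceil\delta v\rceil$, let $T_l$ be the Chebyshev polynomial of degree $l$, and put
\[
\varpi(t):=\frac{T_l(1+(h-t)/v)}{T_l(1+h/v)}\prod_{j=1}^h\Bigl(1-\frac tj\Bigr).
\]
Then $\varpi(0)=1$, and $\varpi$ vanishes on $[h]$. For an integer $t$ with $h<t\le v$, the numerator has absolute value at most $1$, and the product has absolute value $\binom{t-1}h\le(ev/h)^h$. The denominator is at least $\frac12(1+\sqrt\delta)^l\ge2^{l\sqrt\delta-1}$. So some $l=O(\sqrt\delta\log(1/\delta)\,v)$ ensures $|\varpi(t)|\le1/(16m)$ for all $t\in[v]$.

The number of true literals of a clause is an affine function of $\vx$. Substitute it into $\varpi$, sum over the clauses, and reduce by $x_i^2=1$. The result is a multilinear polynomial $P(\vx)=\sum_IP_I\prod_{i\in I}x_i$ of small degree $\Delta$ that is within $1/16$ of the number of violated clauses. Each coefficient satisfies $|P_I|\le\max_{\vx}|P(\vx)|\le m+1$. Hence $A:=m+1+\sum_I|P_I|$ has a small logarithm.

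\emph{Step 2: reading the variables.} Let $B:=\lceil1/\eta\rceil$ and $q:=2^B$. The arcs $[a/q,\,a/q+1/(2q)]$, $a=0,\dots,q-1$, are disjoint in $\R/\Z$. By the Weierstrass approximation theorem, there are trigonometric polynomials $Y_1,\dots,Y_B\colon\R/\Z\to[-1,1]$ with rational coefficients such that, on the $a$-th arc, $Y_\iota$ is within $1/32$ of the $\iota$-th bit of $a$, written as $\pm1$. These polynomials depend only on $\eta$.

Let $S:=\lceil v/(DB)\rceil$ and $N:=(2q)^S=O(2^{v/D+\eta v})$. Assign to each variable $x_i$ its own triple $(j,s,\iota)\in[D]\times\{0,\dots,S-1\}\times[B]$, and put $y_i(\vt):=Y_\iota((2q)^s\theta_j)$. Given an assignment $\vx$, let $a_{j,s}\in\{0,\dots,q-1\}$ have as its bits the variables assigned to $(j,s)$, with unused bits arbitrary. At the grid point with
\[
\theta_j=\sum_{s=0}^{S-1}2a_{j,s}(2q)^{-s-1},
\]
the number $(2q)^s\theta_j$ lies on arc $a_{j,s}$ modulo $1$. So $|y_i(\vt)-x_i|\le1/32$ for all $i$.

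\emph{Step 3: tolerating the reading errors.} We use the device of \citet{She13}. For $0<|y|\le1$, we have $\sgn y=y\sum_{j\ge0}b_j(1-y^2)^j$ with $b_j=\binom{2j}j4^{-j}\in\left]0,1\right]$. The integer $g:=\Delta+\lceil\log_2(16vA)\rceil$ is small. For $|I|\le\Delta$, let
\[
\Pi_I(\vy):=\sum_{\substack{(j_i)\in\Z_{\ge0}^I\\ \sum_ij_i\le g}}\ \prod_{i\in I}y_i\,b_{j_i}(1-y_i^2)^{j_i}.
\]
All terms of the untruncated series have the same sign, so $|\Pi_I|\le1$ on $[-1,1]^v$. If $1-y_i^2\le1/4$ for all $i$, then
\[
\Bigl|\Pi_I(\vy)-\prod_{i\in I}\sgn y_i\Bigr|\le\sum_{\sum_ij_i>g}4^{-\sum_ij_i}\le2^{-g}\Bigl(\sum_{j\ge0}2^{-j}\Bigr)^{|I|}\le\frac1{16A}.
\]
Define
\[
P^*(\vy):=\sum_IP_I\Pi_I(\vy)+\sum_{i=1}^v\bigl(8(1-y_i^2)\bigr)^g,\qquad\Phi(\vt):=2\bigl(P^*(\vy(\vt))-k-\tfrac14\bigr).
\]

Suppose that some assignment violates at most $k$ clauses. Its grid point from Step 2 has $1-y_i^2\le1/16$ for all $i$. There $P^*\le k+2/16+v2^{-g}\le k+1/4$, so $\Phi\le0$.

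Now suppose that every assignment violates more than $k$ clauses, and let $\vt$ be arbitrary. If $1-y_i^2>1/4$ for some $i$, then $P^*\ge2^g-A\ge A\ge k+1$. Otherwise $P^*\ge P(\sgn\vy)-1/16\ge k+7/8$. In both cases $\Phi\ge1$.

\emph{Size.} The degree of $P^*$ is at most $3g$. Each $y_i$ is a linear combination of at most $C$ complex exponentials, where $C$ depends only on $\eta$. So $\Phi$ has at most $\binom{Cv+3g}{3g}$ frequencies. Every Fourier coefficient is bounded by $\max|\Phi|=O(A+v8^g)$. Both bounds have small logarithms. So does the time needed to expand all polynomials above in exact arithmetic. Finally, reduce the frequencies modulo $N$, make the coefficients integral, and choose $\delta$ sufficiently small.
\end{proof}

For $p\ge1$, Lemma~\ref{lem:sum} is already efficient enough. It uses only $d$ of the $d+1$ parameters of the neuron, since the bias is fixed. For $p<1$ we use all of them, and we create the oscillations from the cusp of $|t|^p$ at zero. Let $\omega(a):=(1-a^2)^{-(1+p)/2}$ on $]-1,1[$ and $Z:=\int_{-1}^1\omega<\infty$.

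\begin{lemma}\label{lem:concave}
For $0<p<1$, there are constants $c_*,C>0$ with the following property. Let $K\ge2$ with $KZ\in\Z$, let $\Lambda$ be a positive integer, and let $|\alpha|\le1/2$. Then there are a number $\kappa$ and $KZ\Lambda$ points $a_i\in[-\Lambda,\Lambda]$ such that $R(t):=\sum_i|t-a_i|^p$ satisfies
\begin{itemize}
\item[(i)] $|R(t)-\kappa+c_*K\alpha\cos(2\pi t)|\le C(1+|\alpha|K\Lambda^{p-1})$ for $|t|\le\Lambda/2$,
\item[(ii)] $R(t)\ge\kappa-C(1+|\alpha|K)$ for all $t$, and
\item[(iii)] $R(t)\ge\kappa+K\Lambda/C-C$ if $\alpha=0$ and $|t|\ge2\Lambda$.
\end{itemize}
Given approximations of $\alpha$, each of $c_*$, $\kappa$, and the $a_i$ can be computed to $B$ bits in time polynomial in $B+\log(K\Lambda)$.
\end{lemma}

\begin{proof}
We discretize the density $\rho(a):=K\bigl(\omega(a/\Lambda)+\alpha\cos(2\pi a)\bigr)$ on $]-\Lambda,\Lambda[$. It has total mass $KZ\Lambda$ and satisfies $\rho\ge K/2\ge1$. We have
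\begin{equation}\label{eq:pot}
\int_{-\Lambda}^\Lambda|t-a|^p\rho(a)\,da=K\Lambda^{1+p}H(t/\Lambda)+K\alpha V(t),
\end{equation}
where $H(x):=\int_{-1}^1|x-a|^p\omega(a)\,da$ and $V(t):=\int_{-\Lambda}^\Lambda|t-a|^p\cos(2\pi a)\,da$.

\emph{The function $H$.} For $|x|<1$, the substitution $a=(x+s)/(1+xs)$ gives
\[
-\frac{H'(x)}p=\int_{-1}^1\sgn(a-x)|a-x|^{p-1}\omega(a)\,da=(1-x^2)^{(p-1)/2}\int_{-1}^1\sgn(s)|s|^{p-1}\omega(s)\,ds=0.
\]
So $H$ is constant on $[-1,1]$. It is also even and strictly increasing on $[1,\infty[$.

\emph{The function $V$.} Since $\sin(2\pi\Lambda)=0$, integration by parts gives
\[
V(t)=-\frac p{2\pi}\int_{-\Lambda-t}^{\Lambda-t}\sgn(s)|s|^{p-1}\sin(2\pi(s+t))\,ds.
\]
The part with $|s|\le1$ contributes $O(1)$. By the second mean value theorem, any interval on which $|s|\ge s_0$ contributes $O(s_0^{p-1})$. Thus $V(t)=O(1)$ for all $t$. For $|t|\le\Lambda/2$, we extend the integral to $\R$ and drop its odd part, which yields
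\[
V(t)=-c_*\cos(2\pi t)+O(\Lambda^{p-1}),\qquad c_*:=\frac p\pi\int_0^\infty s^{p-1}\sin(2\pi s)\,ds=\frac{2\Gamma(p+1)\sin(\pi p/2)}{(2\pi)^{p+1}}>0.
\]

\emph{Discretization.} Divide $[-\Lambda,\Lambda]$ into consecutive cells of mass $1$. Each has length at most $1$. Let $a_i$ be the center of mass of the $i$-th cell. We claim that $R(t)$ differs from \eqref{eq:pot} by $O(1)$ for every $t$.

The cells that meet $[t-1,t+1]$ together contribute at most the total variation of $a\mapsto|t-a|^p$ on $[t-2,t+2]$, which is at most $4$. For a cell $I$ at distance $\delta\ge1$ from $t$, expand $|t-a|^p$ around the center of mass. The linear term integrates to zero, so the error is at most
\[
|I|^2\delta^{p-2}\le4\int_I|t-a|^{p-2}\,da.
\]
These errors sum to at most $8/(1-p)$, which proves the claim. Statements (i)--(iii) follow with $\kappa:=K\Lambda^{1+p}H(0)$.

The primitives of $\omega(a)$ and $a\omega(a)$ can be evaluated by geometrically convergent binomial series around $0$ and $\pm1$. Since $\rho\ge1$, bisection locates the cell boundaries. The centers of mass are H\"older continuous in these boundaries, with constant $(K\Lambda)^{O(1)}$. The constants $Z$ and $H(0)$ are values of the beta function at rational arguments. This gives the time bound.
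\end{proof}

\begin{lemma}\label{lem:tight}
Let $p$, $d$, and $D$ be as in Theorem~\ref{thm:tight}. An instance of \cs{} with this $D$ can be transformed in time $NW^{O(1)}$ into an instance of \relu{} in dimension $d$ with $n\le NW^{O(1)}$ and $L\le W^{O(1)}$. The optimal loss is at most $\gamma$ for a yes-instance and at least $\gamma+1/(3n)$ for a no-instance.
\end{lemma}

\begin{proof}
\emph{The case $p\ge1$.} Apply Lemma~\ref{lem:sum}, and let $T:=8s/\eta$ and $\gamma:=\gamma_0$. The $n=s+1$ data points are
\[
(\mathbf 0,T)\qquad\text{and}\qquad\bigl(-(T-a_i)\vxi_i,\;y_i\bigr)\quad(i\in[s]).
\]
A neuron with $b>0$ can be written uniquely as $b=\beta T$ and $\vw=\beta(\mathbf 1+\vu/T)$. Let $\mu_i:=1-a_i/T$. Since $\ip{\vxi_i}{\mathbf 1}=1$, the prediction at the $i$-th point is
\[
P_i'=\beta\bigl[\mu_i(a_i-\ip{\vxi_i}{\vu})+a_i^2/T\bigr]_+,\qquad\text{so}\qquad0\le P_i'-\beta\mu_iP_i(\vu)\le\beta/T.
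\]

For a yes-instance, take $\beta=1$ and $\vu$ from Lemma~\ref{lem:sum}(i). The origin is fitted exactly, and $P_i(\vu)\le1$ gives $|P_i'-P_i(\vu)|\le1/T\le\eta$. So the loss is at most $\gamma$.

For a no-instance, it suffices to consider neurons with loss at most $2s$. The origin then forces $|\beta-1|\le2s/T$, and hence $|\beta\mu_i-1|\le4s/T\le1/2$. Therefore
\[
|P_i(\vu)-P_i'|\le\frac1{\mu_iT}+\Bigl|\frac1{\beta\mu_i}-1\Bigr|P_i'\le\eta(1+P_i').
\]
By Lemma~\ref{lem:sum}(ii), the loss is at least $\gamma+1/(3s)$.

\emph{The case $p<1$.} Take $\Psi$ from Lemma~\ref{lem:cont}(b), and let $c_j,\vm_j,\varphi_j,r$, and $W$ refer to $\Psi$. For a large integer $T$, chosen at the end, parametrize the neuron by
\[
\vw=N(\theta_1,\dots,\theta_d),\qquad b=T+N\theta_D.
\]
A \emph{block} is given by $(\vm,\varphi,\Lambda,\alpha)$ with $m_D\in[N,2N]$. For each $a_i$ from Lemma~\ref{lem:concave}, it contains the point $\vx=(m_1,\dots,m_d)/m_D$ with label $y_i=T+N(a_i-\varphi)/m_D$. Then
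\[
\ip{\vw}{\vx}+b-y_i=\frac N{m_D}\bigl(\ip{\vm}{\vt}+\varphi-a_i\bigr).
\]
Without the rectifier, the block thus has loss $\mu R(\ip{\vm}{\vt}+\varphi)$, where $\mu:=(N/m_D)^p\in[1/2,1]$.

We use $D+r\le W$ blocks. The $D$ blocks $(\vq_i,0,\Lambda_0,0)$, with $\vq_i$ from \eqref{eq:q}, keep $\vt$ bounded. The $r$ blocks $(\vm_j,\varphi_j,\Lambda_1,\alpha_j)$ with $\alpha_j:=-c_j/(4W\mu_j)$ produce the cosines. All blocks share one value $K=O(W^2)$, chosen such that $\Delta:=c_*K/(4W)\ge4CW+6$. For a sufficiently large integer constant $C'$, put
\[
\Lambda_0:=4N+C'W,\qquad\Lambda_1:=18D\Lambda_0+(KZ)^{\lceil1/(1-p)\rceil}.
\]
Since $Z\ge2$, we have $K\Lambda_1^{p-1}\le1$. The number of data points is $NW^{O(1)}$. Let $G(\vt)$ be their total loss without the rectifier, and let $\kappa^*$ be the sum of $\mu\kappa$ over all blocks.

Suppose first that $|\ip{\vq_i}{\vt}|\le2\Lambda_0$ for all $i$. Then $N|\theta_i|\le4\Lambda_0$ for all $i$, so $|\ip{\vm_j}{\vt}+\varphi_j|\le8D\Lambda_0+1\le\Lambda_1/2$. Apply Lemma~\ref{lem:concave}(ii) to the first $D$ blocks and (i) to the others. This gives
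\[
G(\vt)\ge\kappa^*+\Delta\cdot(\Psi(\vt)-c_0)-2CW.
\]
If $\vt\in[0,1]^D$, then (i) applies to all blocks, and we also get
\[
G(\vt)\le\kappa^*+\Delta\cdot(\Psi(\vt)-c_0)+2CW.
\]
If instead $|\ip{\vq_i}{\vt}|>2\Lambda_0$ for some $i$, then (ii) and (iii) give
\[
G(\vt)\ge\kappa^*+K\Lambda_0/C-CW(1+K)\ge\kappa^*+\Delta\cdot(1-c_0).
\]
The last step holds for large $C'$ because $\Delta\cdot(1-c_0)\le c_*K$.

Let $\gamma_1:=\kappa^*-\Delta c_0+2CW$. The three estimates show that $\min G\le\gamma_1$ for a yes-instance and $G\ge\gamma_1+6$ everywhere for a no-instance. Round the labels to $O(\log n)$ binary places, with error at most $n^{-1/p}$ each. Since $\bigl||t|^p-|t'|^p\bigr|\le|t-t'|^p$, this changes $G$ by at most $1$ everywhere. For an integer $\gamma\in[\gamma_1+1,\gamma_1+3]$, the two cases become $\min G\le\gamma$ and $G\ge\gamma+1$.

Finally, $G$ and $\gamma$ do not depend on $T$. Choose $T\le(NW)^{O(1)}$ such that all labels exceed $(|\gamma|+1)^{1/p}$. If $\ip{\vw}{\vx}+b\le0$ at some data point, then both $G$ and the true loss exceed $\gamma+1$. Otherwise they are equal. Only $D+r$ different vectors $\vx$ occur, so $L\le W^{O(1)}$.
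\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
We may assume $\varepsilon\le1$, so that $D-\varepsilon\ge1$. By Lemma~\ref{lem:tight}, the supposed algorithm solves \cs{} in time $N^{D-\varepsilon}W^{c}$, for a constant $c\ge1$ that depends only on $p$, $d$, and the algorithm. Let $\eta:=\varepsilon/(2D(D+c))$ and take $\delta$ from Lemma~\ref{lem:sat}.

If $F$ has more than $2^{\delta v}$ clauses, then exhaustive search takes time $|F|^{1/\delta+O(1)}$. Otherwise, we apply Lemma~\ref{lem:sat} and solve the resulting instance in time
\[
O\bigl(2^{(1-\varepsilon/D)v+(D+c)\eta v}\bigr)=O\bigl(2^{(1-\varepsilon/(2D))v}\bigr).\qedhere
\]
\end{proof}

For $p<1$, the analysis was carried out without the rectifier. It therefore also proves the following.

\begin{corollary}
Fix a rational $p\in\left]0,1\right[$, $d\ge1$, and $\varepsilon>0$. Under Weak SETH, the minimum of $\sum_{i=1}^n|\ip{\vw}{\vx_i}+b-y_i|^p$ over $(\vw,b)\in\R^{d+1}$ cannot be approximated within additive error $1/3$ in time $n^{d+1-\varepsilon}L^{O(1)}$. In particular, fitting a line to points in the plane under this loss requires essentially quadratic time.
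\end{corollary}

\section{Polynomial-time Algorithm for One Non-Zero Entry}\label{sec:one}

Next we show that Theorem~\ref{thm:sparse} cannot be extended to one non-zero entry. Let $\mathcal A$ be the arrangement in $\R^{d+1}$ formed by the coordinate hyperplanes and the hyperplanes $\ip{\vw}{\vx_i}+b=0$ and $\ip{\vw}{\vx_i}+b=y_i$, $i\in[n]$.

For $p\le1$, some vertex of $\mathcal A$ is optimal, by the argument of \citet[Theorem~4]{FHN22}. Namely, each closed cell is a pointed polyhedron on which every residual is affine and does not change sign. For $0<p\le1$, the loss is therefore concave and nonnegative on the cell, and its minimum is attained at a vertex. For $p=0$, moving from the relative interior of a face to one of its vertices keeps all fitted points fitted.

\begin{proposition}\label{prop:one}
Suppose that every data point has at most one non-zero entry, with $d$ part of the input. For $p\in\{0,1,2\}$, \relu{} can be solved in polynomial time. For $0<p<1$, it can be solved in polynomial time if loss values can be compared at unit cost.
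\end{proposition}

\begin{proof}
For fixed $b$, the problem splits into a univariate problem for each weight $w_j$ and a constant term from the points at the origin.

Let $p\le1$. A vertex of $\mathcal A$ solves $d+1$ independent equations, each of which involves at most one weight. Either one of them involves no weight, or two involve the same weight. In both cases, at most two equations determine $b$. This leaves $O((n+d)^2)$ candidates for $b$. For each of them, we choose every $w_j$ independently as the best of the values $0$, $-b/x_{ij}$, and $(y_i-b)/x_{ij}$ with $x_{ij}\ne0$.

Let $p=2$. For fixed $b$, the loss on the $j$-th axis is continuous and piecewise quadratic in $w_j$. It is minimized at $0$, at a breakpoint $-b/x_{ij}$, or at the stationary point of a strictly convex piece. The active points of a piece form a prefix or a suffix in the order along the axis, and for each such set the stationary point is an affine function of $b$. So we can list $O(n)$ affine functions of $b$ such that, for every $b$, one of them gives an optimal $w_j$.

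Substituting them into the loss gives $O(n)$ piecewise quadratic functions of $b$, each with $O(n)$ pieces. Their lower envelope is the optimal loss on axis $j$. It has polynomially many pieces, with rational coefficients and with breakpoints of algebraic degree at most two. We add the $d$ envelopes and the loss at the origin, and minimize the sum piece by piece.
\end{proof}

\section{Matching Algorithms in Fixed Dimension}

The algorithms of \citet{ABMM18} and \citet{FHN22} enumerate candidates and treat each one from scratch. Sharing work between neighboring candidates, by standard means, is enough to match Theorem~\ref{thm:tight}.

\begin{theorem}\label{thm:alg}
Fix the dimension $d$.
\begin{itemize}
\item[(a)] If $p$ is a positive even integer and $d\ge2$, then \relu{} can be solved in time $n^d(L+\log n)^{O(1)}$.
\item[(b)] If $0<p<1$ and $d\ge1$, then a neuron whose loss is within $2^{-B}$ of the optimum can be found in time $n^{d+1}(L+B+\log n)^{O(1)}$.
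\end{itemize}
\end{theorem}

\begin{proof}
(a) Group the data points with equal $\vx_i$, and treat each of the $2^{d+1}$ orthants of the $(\vw,b)$-space separately. An orthant is the cone over a $d$-dimensional simplex. In the affine hull of this simplex, consider the arrangement induced by the coordinate hyperplanes and the hyperplanes $\ip{\vw}{\vx_i}+b=0$. For $d\ge2$, the incidence graph of the faces of any arrangement of $O(n)$ hyperplanes in $\R^d$ can be built with $O(n^d)$ operations \citep{EOS86,ESS93}.

On the cone over a cell, the loss is a polynomial of degree at most $p$ in $d+1$ variables. Crossing a facet changes the contribution of at most one group. One traversal of the cells in the simplex thus computes all these polynomials with $O(n^d)$ operations.

Choose a relative interior point of each face in the simplex, by recursively averaging the points of two of its facets. Each complete chain of faces then spans a simplex, and these simplices triangulate the cells. There are $O(n^d)$ chains, since a chain is determined by a sequence of $d$ hyperplanes and $d$ choices of a side.

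For each of these simplices, we test whether its polynomial takes a value of at most $\gamma$ on the cone over it. This is a first-order formula over the reals of fixed shape. By quantifier elimination, it can be decided by a constant number of arithmetic operations and comparisons on its coefficients. All numbers have $O(L+\log n)$ bits.

(b) By Section~\ref{sec:one}, it suffices to evaluate the loss at every vertex of $\mathcal A$ with error at most $2^{-B-1}$. Every vertex lies on one of the $O(n^d)$ lines cut out by $d$ of the hyperplanes, and each line carries $O(n)$ vertices. Let $B':=L+B+\log n$. We handle one line in time $nB'^{O(1)}$.

At a vertex, all coordinates and residuals are bounded by $2^{O(L)}$. On this range, we approximate $|t|^p$ within $2^{-B}/(4n)$ by a piecewise polynomial. We use $0$ for $|t|\le2^{-cB'}$, where $c$ is a large constant. On each of the remaining $O(B')$ intervals $\pm[2^j,2^{j+1}]$, we use the Taylor polynomial of degree $O(B')$ at the midpoint. This suffices because the series converges there geometrically, with ratio $1/3$.

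Parametrize the line by a coordinate that is not constant on it. Each residual is piecewise affine in this parameter, with at most two pieces. So the approximate loss of a data point is piecewise polynomial, with $O(B')$ pieces of degree $O(B')$. Rounding the coefficients to $B'^{O(1)}$ binary places adds an error of at most $2^{-B}/(4n)$ per data point at each vertex. Now sort the $O(nB')$ breakpoints and vertices, and sweep along the line while maintaining the sum of the current polynomials.
\end{proof}

The instances of Lemma~\ref{lem:tight} for $p<1$ have a gap of $1$, so the lower bound also applies to the approximation task in (b).

\section{Conclusion}

Training a single ReLU is W[1]-hard with respect to the dimension as soon as data points may have two non-zero entries. Under Weak SETH, the optimal exponent in fixed dimension $d\ge2$ is $d$ for the squared loss and $d+1$ for high-precision training with $0<p<1$. Our results leave the following questions open.
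\begin{itemize}
\item What is the exponent for $p=1$ and for the other values $p>1$ that are not even integers? Theorem~\ref{thm:tight} gives the lower bound $d$, but the loss on a cell is no longer a single polynomial. The case $p=0$ is not covered by Theorem~\ref{thm:tight}.
\item Does Theorem~\ref{thm:tight} hold for binary labels? Our binary instances use polynomially many copies of each point, which weakens the exponent.
\item What is the exponent for two non-zero entries? The frequencies produced by Lemma~\ref{lem:sat} are not sparse.
\end{itemize}

\end{document}
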